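# The equivariant Restricted Isometry Property and robust ℓ^p recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—A change of observation metric leaves ℓ^p minimisation unchanged but alters the restricted isometry constant (RIC). We ask how bad the RIC can be, in the best Euclidean metric, for an $M\times N$ matrix with a robust null space property of order $m$. For $Cm\log(eN/m)\le M\le N/2$, the worst value of $1-\delta_{2m}$ is, up to constants, $1/\min(M,N/m)$ under the ℓ²/ℓ¹ form of the property and $1/\min(mM,N)$ under the ℓ¹ form. Under the ℓ^p form, $0<p<1$, it is $M^{2-2/p}/\min(mM,N)$ up to a further factor $m^\eta$, for any $\eta>0$. One convex program finds a metric attaining all these bounds. For the ℓ²/ℓ¹ form and large $m$, a gap of the same order survives column rescaling and ℓ^r observation norms, for fixed $0<r\le2$.**

## I. Introduction and state of the art

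Let $\Phi\in\mathbb R^{M\times N}$ be a dictionary of rank $M<N$, with null space $\mathcal N(\Phi)$. We consider the recovery of $y^\star$ by
$$\hat y=\operatorname*{argmin}_y\|y\|_p\ \text{ s.t. }\ \Phi y=\Phi y^\star,\qquad 0<p\le1. \tag{1}$$
A vector is $k$-sparse if it has at most $k$ nonzero entries. The vector $y_\Omega$ agrees with $y$ on $\Omega$ and vanishes elsewhere.

Let $\kappa_k(\Phi)$ be the ratio of the largest to the smallest value of $\|\Phi y\|_2$ over $k$-sparse unit vectors. After optimal rescaling of $\Phi$, its RIC satisfies
$$1-\delta_k=\frac{2}{1+\kappa_k^2}. \tag{2}$$

### A. Known links between the RIP and the null space

Davies and Gribonval [1] found RIC values at which (1) can fail, approaching $\delta_{2m}=1/\sqrt2$ for $p=1$. These values were later proved sharp [3], [4].

Their closing discussion raises a different issue. Problem (1) is unchanged when $\Phi$ is replaced by $A\Phi$ with $A$ invertible, whereas the Restricted Isometry Property (RIP) is not. They therefore suggest working with the robust null space property [2]. For $p\le q\le2$ and $0<\rho<1$, we say that $\Phi$ has $\mathrm{NSP}_{p,q}(m,\rho)$ if
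$$\|z_\Omega\|_q\le\rho\,m^{1/q-1/p}\|z_{\Omega^c}\|_p\qquad\text{for all }z\in\mathcal N(\Phi),\ |\Omega|\le m. \tag{3}$$
The case $q=p$ is the robust ℓ^p property, and (3) becomes stronger as $q$ grows. The ℓ²/ℓ¹ case, $(p,q)=(1,2)$, is the one that a small RIC delivers [5, Thm. 6.13]. Up to constants it is the width property studied in [6].

It is known that (3) does not force $\Phi$ itself to have the RIP [7], [8]. The relation between null space properties and generalised forms of the RIP is studied in [10]. The closest earlier work is that of Cahill, Chen and Wang [9]. They showed that sharing a null space with an RIP matrix is strictly stronger than having the ℓ¹ null space property. To our knowledge, the worst size of this gap has not been determined for any $p$ and $q$.

### B. New results

*Definition 1 (Equivariant RIC):* Let $\kappa_k^*(\Phi)=\inf_A\kappa_k(A\Phi)$, the infimum being over invertible $A$. Define $\delta_k^*$ from $\kappa_k^*$ by (2).

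These quantities depend only on $\mathcal N(\Phi)$. The conditions of [3], [4] for exact recovery improve at no cost when $\delta_{2m}$ is replaced by $\delta^*_{2m}$. The following result shows how far the improved conditions remain from being necessary.

*Theorem 1:* Fix $0<\rho<1$. There are $c,C>0$ such that, whenever $Cm\log(eN/m)\le M\le N/2$,
$$1-\frac{C}{\min(M,N/m)}\ \le\ \sup_\Phi\delta^*_{2m}(\Phi)\ \le\ 1-\frac{c}{\min(M,N/m)},$$
where the supremum is over $M\times N$ dictionaries with $\mathrm{NSP}_{1,2}(m,\rho)$.

Thus a dictionary can give robust recovery from the optimal order of measurements while its RIC tends to 1 in every metric. Through (2), Theorem 1 follows from a result for general $p$ and $q$.

*Theorem 2:* Fix $0<p\le1$, $p\le q\le2$, $0<\rho<1$ and $\eta>0$. For $1\le k\le 2m\le M$ put
$$\Lambda_k=m^{1/q-1/p}\,M^{1/p-1}\sqrt{\min(N,kM)}.$$
There are $c,C>0$, depending only on the fixed parameters, such that:

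- Every $M\times N$ dictionary with $\mathrm{NSP}_{p,q}(m,\rho)$ has $\kappa_k^*\le C\Lambda_k$. A suitable $A$ is given by a convex program involving only $\Phi$ and $k$.
- If $Cm\log(eN/m)\le M\le N/2$, then in each of the following cases some $M\times N$ dictionary with $\mathrm{NSP}_{p,q}(m,\rho)$ satisfies the stated bound:
  - (A) $q=2$ and $k$ is arbitrary: $\kappa_k^*\ge c\Lambda_k$;
  - (B) $1\le q<2$ and $k=2m$: $\kappa_k^*\ge c\Lambda_k$;
  - (C) $q<1$ and $k=2m$: $\kappa_k^*\ge c\,m^{-\eta}\Lambda_k$.

Sections II and III prove the two parts. Section IV treats column weights, other norms and noise.

We write $a=1/p-1$, and use $\lesssim,\gtrsim,\asymp$ for relations up to constants depending on the fixed parameters. We repeatedly use Hölder's inequality and the subadditivity of $\|\cdot\|_q^p$. We also use Stechkin's inequality: if $\Gamma$ indexes the $s$ largest entries of $u$ in modulus, then
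$$\|u_{\Gamma^c}\|_\gamma\le s^{1/\gamma-1/p}\|u\|_p,\qquad\gamma\ge p. \tag{4}$$

## II. A metric for every robust null space

We first show that a sparse vector has no representation that is small in both ℓ¹ and ℓ².

*Lemma 1:* Suppose that $\Phi$ has $\mathrm{NSP}_{p,q}(m,\rho)$ and $2m\le M$. If $y$ is $2m$-sparse and $\Phi u=\Phi y$, then
$$\|y\|_2\lesssim m^{1/q-1/p}M^a\big(\|u\|_1+\sqrt m\,\|u\|_2\big).$$

*Proof:* Let $\Gamma$ index the $m$ largest entries of $u$, and put $\theta=\|u\|_1/m$. Minimise $\|v\|_1$ subject to $\Phi v=\Phi u_{\Gamma^c}$ and $\|v\|_\infty\le\theta$. The vector $u_{\Gamma^c}$ is feasible. Choose a minimiser with the fewest entries satisfying $0<|v_i|<\theta$.

There are at most $M$ such entries. Otherwise they would support a nonzero null vector. In that direction $\|v\|_1$ is locally affine, hence constant, and we could move until one of these entries reached $0$ or $\pm\theta$.

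At most $m$ nonzero entries have modulus $\theta$, and $\|v\|_2^2\le\theta\|u\|_1$. So $u'=u_\Gamma+v$ is $2M$-sparse, $\Phi u'=\Phi y$, and
$$\|u'\|_p\le(2M)^a\|u\|_1,\qquad\|u'\|_2\le\|u\|_2+\|u\|_1/\sqrt m .$$

Let $\Omega$ index the $m$ largest entries of $y$. Applying (3) to $y-u'$ gives
$$\|y_\Omega\|_q^p\le\rho^pm^{p/q-1}\big(\|y_{\Omega^c}\|_p^p+\|u'\|_p^p\big)+\big(m^{1/q-1/2}\|u'\|_2\big)^p .$$
Since $y_{\Omega^c}$ is $m$-sparse, $m^{p/q-1}\|y_{\Omega^c}\|_p^p\le\|y_{\Omega^c}\|_q^p\le\|y_\Omega\|_q^p$. As $\rho<1$, this term can be absorbed on the left. The claim follows from $\|y\|_2\le\sqrt2\|y_\Omega\|_q$ and $m\le M$. ■

The metric comes from a box-constrained version of the optimal design argument of Kiefer and Wolfowitz [11].

*Proof of Theorem 2, first part:* With $D=\operatorname{diag}(\omega)$, maximise the concave function
$$\log\det(\Phi D\Phi^T)-\frac1k\sum_i\omega_i,\qquad\omega\in[0,1]^N. \tag{5}$$
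At a maximiser set $\Psi=(\Phi D\Phi^T)^{-1/2}\Phi$, with columns $\psi_i$. Then $\Psi D\Psi^T=\mathrm{Id}$. The $i$th partial derivative of (5) is $\|\psi_i\|_2^2-1/k$. Hence $\|\psi_i\|_2^2\le1/k$ if $\omega_i<1$, and $\|\psi_i\|_2^2\ge1/k$ if $\omega_i>0$.

The columns indexed by $E=\{i:\omega_i=1\}$ form a matrix of spectral norm at most 1. For $k$-sparse $y$ we therefore have
$$\|\Psi y\|_2\le\|y_E\|_2+k^{-1/2}\|y_{E^c}\|_1\le\sqrt2\,\|y\|_2.$$

For the lower bound, note that $\sum\omega_i\le k\sum\omega_i\|\psi_i\|_2^2=kM$ and $\sum\omega_i\le N$. Put $g=\Psi^T\Psi y$ and $u=Dg$. Then $\Psi u=\Psi y$ and $\sum\omega_ig_i^2=\|\Psi y\|_2^2$. It follows that
$$\|u\|_2\le\|\Psi y\|_2,\qquad\|u\|_1\le\sqrt{\min(N,kM)}\,\|\Psi y\|_2 .$$
Lemma 1 now gives $\|y\|_2\lesssim\Lambda_k\|\Psi y\|_2$. ■

## III. Null spaces for which no metric does better

We build two families of sparse vectors. Modulo the null space, each member of the first family equals a small combination of members of the second. These relations survive every change of metric and force the first family to have short images. The difficulty is to impose them with only $M$ rows while retaining (3).

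### A. Two standard ingredients

The constants in the following two facts are absolute.

**(F1)** For $1\le s\le N/2$ there is a matrix $G$ with $N$ columns and at most $C_1s\log(eN/s)$ rows such that $\|Gw\|_2\le2\|w\|_2$ for $s$-sparse $w$, and
$$\|w\|_2\le C_1\big(s^{-1/2}\|w_{\Gamma^c}\|_1+\|Gw\|_2\big)\qquad\text{for all }w\text{ and }|\Gamma|\le s.$$
A normalised Gaussian matrix will do [5, Chs. 4, 6, 9]. We also apply $G$ to vectors on subsets of the coordinates.

**(F2)** There is an integer $d$ such that, for all large $t$, some $U\in\{\pm1\}^{dt\times t}$ satisfies
$$\|U\xi\|_2\lesssim\sqrt t\,\|\xi\|_2,\qquad\|U\xi\|_1\gtrsim t\|\xi\|_2\qquad\text{for all }\xi,$$
and its distinct rows have inner products of modulus at most $t^{2/3}$. Random signs give the first two properties with high probability [12], and the third by Hoeffding's inequality.

By Hölder's inequality, (F2) implies, for each fixed $r>0$,
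$$\|U\xi\|_r\gtrsim t^{1/r}\|\xi\|_2. \tag{6}$$

Let $b$ be the largest power of two not exceeding $\min(k,m)$, and put
$$t=\lfloor c_0\min(M,N/b)\rfloor,\qquad s=Lm.$$
We choose constants in this order: a small $\epsilon$, a small $c_0$, a large integer $L$, and finally the large constant $C$ of Theorem 2. We may thus assume that $t$ is large, $s\le M$, and $G$ has at most $M/4$ rows. Moreover,
$$bt\asymp\min(N,kM)\ge M. \tag{7}$$

### B. The first family

*Lemma 2:* In cases (A)–(C) there are a coordinate set $I_1$ with $|I_1|\le N/2$, a subspace $W_1\subset\mathbb R^{I_1}$ of codimension at most $M/2$, and a matrix $X\in\mathbb R^{I_1\times t}$ with the following properties.

- The columns of $X$ are $k$-sparse and have ℓ² norm at least $h$. Here $h\gtrsim1$ in cases (A) and (B), and $h\gtrsim m^{-\eta}$ in case (C).
- For all $\xi\in\mathbb R^t$, $v\in X\xi+W_1$ and $|\Omega|\le m$,
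$$\|v_\Omega\|_q\le\|\xi\|_2+\epsilon\,m^{1/q-1/p}\|v\|_p. \tag{8}$$

*Proof in cases (A) and (B):* Take $t$ disjoint blocks of $b$ coordinates, and let $J_1$ have their indicator vectors as columns. Let $W$ consist of the vectors on these blocks that have zero block sums and lie in $\mathcal N(G)$.

Let $u=J_1\xi+w$ with $w\in W$. Block averaging is a contraction in ℓ^γ for $\gamma\ge1$, so $\|J_1\xi\|_\gamma\le\|u\|_\gamma$. In particular $\|w\|_1\le2\|u\|_1$. By (F1) and (4),
$$\|u\|_2\le\sqrt b\,\|\xi\|_2+2C_1L^{-1/2}\big(\|u\|_2+m^{1/2-1/p}\|u\|_p\big).$$
For large $L$ this yields
$$\|u\|_2\le2\sqrt b\,\|\xi\|_2+\tfrac\epsilon3\,m^{1/2-1/p}\|u\|_p. \tag{9}$$
Case (A) follows with $X=J_1/(2\sqrt b)$ and $W_1=W$.

In case (B), append $t$ coordinates and put $W_1=W\times\{0\}$. Consider $v=(u,u')$ with $u'=\frac\epsilon3b^{1/q}\xi$. Then
$$\|u'\|_q=\tfrac\epsilon3\|J_1\xi\|_q\le\tfrac\epsilon3\|u\|_q\le\tfrac\epsilon3\big(m^{1/q-1/2}\|u\|_2+m^{1/q-1/p}\|u\|_p\big).$$
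Together with (9), this gives
$$\|v_\Omega\|_q\le4m^{1/q-1/2}\sqrt b\,\|\xi\|_2+\epsilon\,m^{1/q-1/p}\|v\|_p.$$
Form $X$ by stacking $J_1$ on $\frac\epsilon3b^{1/q}\mathrm{Id}$ and dividing by $4m^{1/q-1/2}\sqrt b$. Since $m/2<b\le m$, its columns are $2m$-sparse and have norm $\gtrsim1$.

In both cases $|I_1|\le t(b+1)\le N/2$, and the codimension is at most $2t+M/4\le M/2$. ■

Block averaging is not contractive for $q<1$. We use instead overlapping columns with power-law entries. This is a sparse variant of the heavy-tailed embeddings that go back to Johnson and Schechtman [13].

*Proof in case (C):* For bounded $m$, rescale the matrix from case (A) and use Hölder's inequality. Assume then that $m$ is large. Fix $r\in(q,1)$ with $1/q-1/r\le\eta$.

*Step 1: an upper bound.* Suppose that, for every $\tau>0$, each column of a matrix $Y$ has at most $14\tau^{-r}$ entries of modulus at least $\tau$. We claim that, for $\gamma\in\{p,q\}$ and $|\Omega|\le j$,
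$$\|(Y\xi)_\Omega\|_\gamma\le C_2\,j^{1/\gamma-1/r}\|\xi\|_r, \tag{10}$$
where $C_2$ depends only on $p,q,r$.

Normalise $\|\xi\|_r=1$. At most $14\tau^{-r}$ of all the products $|Y_{li}\xi_i|$ reach $\tau$. So the $n$th largest is at most $(14/n)^{1/r}$. The $\gamma$th powers of the $j$ largest sum to $O(j^{1-\gamma/r})$. The remaining products sum to $O(j^{1-1/r})$. Subadditivity and Hölder's inequality give
$$\|(Y\xi)_\Omega\|_\gamma^\gamma\lesssim j^{1-\gamma/r}+j^{1-\gamma}j^{\gamma-\gamma/r},$$
which proves (10).

*Step 2: a random matrix.* Put $t_0=\lfloor m/d\rfloor$ and $n=Bm$, where $B$ is a large integer. Choose $\ell$ with $m/24<2^\ell\le m/12$. Let $Z\in\mathbb R^{n\times2t_0}$ have independent symmetric entries. Each has modulus $2^{-l/r}$ with probability $2^l/n$, for $0\le l\le\ell$, and is zero otherwise.

Call a column *good* if, for every $l$, it has at most $6\cdot2^l$ entries of modulus $2^{-l/r}$. By Chebyshev's inequality, a column is bad with probability at most $\sum_l2^{-l}/25\le2/25$. By Markov's inequality, at least $t_0$ columns are good with probability at least $21/25$. A good column has fewer than $m$ nonzero entries, and at most $12\tau^{-r}$ entries of modulus at least $\tau$.

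Call $\xi$ *flat* if $n\|\xi\|_\infty^r\le2^\ell\|\xi\|_r^r$. For a flat $\xi$ with $\|\xi\|_r=1$, summing over the levels with $2^l\le n|\xi_i|^r$ gives
$$\mathbb P\big(|Z_{ji}\xi_i|\ge n^{-1/r}\big)\ge|\xi_i|^r-1/n.$$
Within one row these probabilities sum to at least $1/2$. By symmetry, the modulus of the row sum is at least that of its largest term with conditional probability at least $1/2$. Hence
$$\mathbb P\big(|(Z\xi)_j|\ge n^{-1/r}\big)\ge(1-e^{-1/2})/2>0.19.$$
By Hoeffding's inequality, $\|Z\xi\|_p^p\ge n^{1-p/r}/10$ except with probability $e^{-n/100}$.

Choose $\theta$ with $(C_2\theta)^p=1/20$. For each set of $t_0$ columns, take a $\theta$-net in ℓ^r of the flat ℓ^r-unit vectors supported on that set. By the volume bound these nets contain $e^{O(t_0)}$ points in total, with a constant independent of $B$. For large $B$, some realisation therefore has $t_0$ good columns and satisfies the preceding estimate at every net point.

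Keep only those $t_0$ columns. Applying (10) with $\gamma=p$ and $j=n$ to the approximation errors, we obtain
$$\|Z\xi\|_p^p\ge n^{1-p/r}\|\xi\|_r^p/20\qquad\text{for every flat }\xi\in\mathbb R^{t_0}. \tag{11}$$

*Step 3: assembly.* Let $U_0$ be the matrix of (F2) with $t_0$ columns. Form $Y_0$ by stacking $Z$, $m^{-1/r}U_0$ and $\mathrm{Id}$. Let $Y$ be the direct sum of $\lceil t/t_0\rceil$ copies of $Y_0$, with surplus columns deleted so that $t$ remain. Its columns are $2m$-sparse, have ℓ² norm at least 1, and satisfy the hypothesis of Step 1.

Split $\xi$ into pieces $\xi^g$, one per copy. Put
$$f_g=m^{1/r-1/p}\|Y_0\xi^g\|_p,\qquad\epsilon_B=20^{1/p}B^{1/r-1/p}.$$
By (11) if $\xi^g$ is flat, and by the definition of flatness otherwise,
$$\|\xi^g\|_r^r\le(\epsilon_Bf_g)^r+24B\|\xi^g\|_2^r.$$
By (6), $\|\xi^g\|_2\lesssim f_g$. Hence $\sum_g\|\xi^g\|_2^r\lesssim\|f\|_p^p\|\xi\|_2^{r-p}$. Summing over $g$, and using $\|f\|_r\le\|f\|_p$ and Young's inequality, we find
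$$\|\xi\|_r^r\le2(\epsilon_B\|f\|_p)^r+C_B\|\xi\|_2^r.$$
Here $\|f\|_p=m^{1/r-1/p}\|Y\xi\|_p$, and $\epsilon_B\to0$ as $B\to\infty$. For $B$ large in terms of $\epsilon$, (10) therefore gives
$$\|(Y\xi)_\Omega\|_q\le C_B'\,m^{1/q-1/r}\|\xi\|_2+\epsilon\,m^{1/q-1/p}\|Y\xi\|_p.$$

Take $X=Y/(C'_Bm^{1/q-1/r})$ and $W_1=\{0\}$. The number of rows of $Y$ is $O(B(t+m))$. This is at most $M/2$ for small $c_0$ and large $C$. ■

### C. The second family

The second family will absorb the term $\|\xi\|_2$ in (8). In $I_2=I_1^c$, choose $dt$ disjoint blocks of size $b$. Let $J$ have their indicator vectors as columns.

*Lemma 3:* There are a subspace $W_2\subset\mathbb R^{I_2}$ of codimension at most $M/2$ and a constant $c_1>0$ such that every $u\in JU\xi+W_2$ satisfies
$$\|u\|_p\ge c_1M^a\,bt\,\|\xi\|_2,\qquad\|u\|_2\le\epsilon\,m^{1/2-1/p}\|u\|_p. \tag{12}$$

*Proof:* Let $\nu$ be the largest power of two with $\nu\le b$ and $dt\nu\le M/4$. Then $t\nu\gtrsim M$, by maximality if $\nu<b$ and by (7) if $\nu=b$. Split each block into $\nu$ equal cells. Let $W_2$ consist of the vectors on $I_2$ that have zero cell sums and lie in $\mathcal N(G)$.

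Write $u=JU\xi+w$ with $w\in W_2$. Since $p\le1$, summing over cells cannot increase the ℓ^p norm. So, by (6),
$$\|u\|_p\ge b\nu^a\|U\xi\|_p\gtrsim bt(t\nu)^a\|\xi\|_2.$$
This is the first claim. With (F2) and (7) it gives
$$\|JU\xi\|_1\lesssim M^{-a}\|u\|_p,\qquad\|JU\xi\|_2\lesssim M^{1/2-1/p}\|u\|_p.$$

Let $\Gamma$ index the $s$ largest entries of $u$. By (4),
$$\|w_{\Gamma^c}\|_1\le\|u_{\Gamma^c}\|_1+\|JU\xi\|_1\lesssim s^{-a}\|u\|_p.$$
Now (F1) yields $\|u\|_2\lesssim s^{1/2-1/p}\|u\|_p$, with a constant independent of $L$. Taking $L$ large proves the second claim. ■

*Proof of Theorem 2, second part:* Set $\lambda=m^{1/p-1/q}/(\epsilon c_1M^abt)$, and define
$$K_0=\{(X\xi,-\lambda JU\xi):\xi\in\mathbb R^t\},\qquad K=K_0+(W_1\times W_2).$$
Let $z=(v,u)\in K$ have parameter $\xi$, and let $|\Omega|\le m$. The first inequality of (12) gives $\|\xi\|_2\le\epsilon m^{1/q-1/p}\|u\|_p$. Then (8) and the second inequality of (12) give
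$$\|v_\Omega\|_q\le2\epsilon\,m^{1/q-1/p}\|z\|_p,\qquad\|u_\Omega\|_q\le\epsilon\,m^{1/q-1/p}\|z\|_p.$$
Thus $\|z_\Omega\|_q\le3^{1/p}\epsilon\,m^{1/q-1/p}\|z\|_p$. By Hölder's inequality, $\|z_{\Omega^c}\|_p^p\ge(1-3\epsilon^p)\|z\|_p^p$. So (3) holds on $K$ for small $\epsilon$.

The space $K$ has codimension at most $M$, and $\dim K_0\le t\le N-M$. We can therefore choose $\Phi$ of rank $M$ with $K_0\subset\mathcal N(\Phi)\subset K$.

Let $\Psi=A\Phi$, and let $\alpha\le\beta$ be the extreme values of $\|\Psi y\|_2^2$ on $k$-sparse unit vectors. Extending $X$ and $J$ by zero, we have $\Psi X=\lambda\Psi JU$. By (F2),
$$th^2\alpha\le\|\Psi X\|_F^2\lesssim\lambda^2t\,\|\Psi J\|_F^2\le\lambda^2dt^2b\,\beta.$$
Hence $\kappa_k(\Psi)\gtrsim h/(\lambda\sqrt{bt})\asymp h\Lambda_k$, by (7). ■

## IV. Column weights, other norms and noise

One might also rescale the columns, or use a non-Euclidean RIP as in [14], [15]. Alternatively, since [1] reserves a role for the RIP in noisy problems, one might hope that robustness to noise closes the gap. A single construction addresses all three possibilities.

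*Theorem 3:* Fix $0<\rho<1$. There is a constant $C$ with the following property. If $m\ge C$, $Cm\log(eN/m)\le M\le N/2$ and $1\le T\le\min(M,N/m)$, then some $M\times N$ dictionary $\Phi$ satisfies:

- Its columns have ℓ² norm at most $C(1+\sqrt{T/m})$, and for all $z\in\mathbb R^N$ and $|\Omega|\le m$,
$$\|z_\Omega\|_2\le\rho\,m^{-1/2}\|z_{\Omega^c}\|_1+C\|\Phi z\|_2. \tag{13}$$
- For every matrix $A$ with $M$ columns and every $0<r<\infty$, there are nonzero $m$-sparse vectors $y,y'$, *differing only in their signs*, such that
$$\|A\Phi y'\|_r\ge c_{r,\rho}\,T^{1/\max(2,r)}\,\|A\Phi y\|_r,\qquad c_{r,\rho}>0.$$

*Proof:* Fix a small $\epsilon$, and take $G$ from (F1) with $s=\lceil m/\epsilon^2\rceil$. For large $C$ we can choose $t\asymp T$ such that (F2) applies and
$$\epsilon^{-3}\le t\le\min(M,N/m)/(4d).$$

Let $b$ be the largest power of two not exceeding $m$. On each of $t$ disjoint blocks of size $b$, place $d+1$ columns of the normalised $b\times b$ Hadamard matrix. Put one vector from each block in $Q_1$ and the other $dt$ vectors in $Q_2$. Then $Q=[Q_1,Q_2]$ has orthonormal columns.

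For $z\in\mathbb R^N$ set
$$\xi=(\xi_1,\xi_2)=Q^Tz,\qquad w=z-Q\xi,\qquad g=\xi_1+\epsilon U^T\xi_2,$$
and define $\Phi z=(g,Gw)$. This matrix has at most $M$ rows and satisfies
$$\Phi Q_2=\epsilon\,\Phi Q_1U^T. \tag{14}$$

We have $\|\xi\|_1\le(d+1)\|z\|_1/\sqrt b$ and $\|w\|_1\le(d+2)\|z\|_1$. The definition of $g$ gives $\|\xi_1\|_\infty\le\|g\|_2+\epsilon\|\xi_2\|_1$. Multiplying that definition by $U$ and using (F2) gives
$$t\|\xi_2\|_\infty\le t^{2/3}\|\xi_2\|_1+\epsilon^{-1}\big(\sqrt t\,\|g\|_2+\|\xi_1\|_1\big).$$
Since $t\ge\epsilon^{-3}$, it follows that $\|\xi\|_\infty\le\epsilon\|\xi\|_1+\|g\|_2$.

Also $\|(Q\xi)_\Omega\|_2\le\sqrt2(d+1)\|\xi\|_\infty$. Applying (F1) to $w$, we obtain
$$\|z_\Omega\|_2\le C_3\big(\epsilon\,m^{-1/2}\|z\|_1+\|\Phi z\|_2\big)$$
with $C_3$ absolute. As $\|z_\Omega\|_1\le\sqrt m\|z_\Omega\|_2$, a small $\epsilon$ gives (13).

If $z$ is a coordinate vector, then $\|g\|_2\le(d+1)\sqrt{t/b}$, and $w$ is $b$-sparse with norm at most 1. This bounds the columns.

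To reach rank $M$, replace $\Phi$ by a matrix of full row rank with the same Gram matrix. Then append sufficiently small rows that respect (14). This is possible because $dt\le N-M$.

Finally let $\psi^T$ be a row of $A\Phi$, and put $\theta=Q_1^T\psi$. By (14), $Q_2^T\psi=\epsilon U\theta$. So (6) gives
$$\frac1{dt}\|Q_2^T\psi\|_r^r\gtrsim\|\theta\|_2^r\ge t^{\min(r/2,1)}\cdot\frac1t\|Q_1^T\psi\|_r^r.$$
Sum over the rows, and pair each column $y'$ of $Q_2$ with the column $y$ of $Q_1$ on the same block. The $r$th power of the required inequality holds on average over these pairs, hence for at least one of them. ■

The vectors $y$ and $y'$ have the same size in every weighted ℓ^γ norm. Column weights therefore cannot reduce the distortion below the stated bound, nor can a different exponent on the signal side.

For $r\le2$ and $T=\min(M,N/m)$, the order $\sqrt T$ is optimal. Indeed, (F2) embeds Euclidean space in ℓ^r with bounded distortion, and we may compose this embedding with the metric of Section II.

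For $T=\min(m,N/m)$ the columns are bounded. By [5, Thm. 4.22], (13) then gives quadratically constrained ℓ¹ minimisation the same error bound as a small RIC would, up to constants, for noisy data and compressible signals. Yet $\kappa_{2m}^*\gtrsim\sqrt{\min(m,N/m)}$. This order is again optimal: bounded columns and (13) imply $\kappa_{2m}\lesssim\sqrt m$, while Theorem 2 gives $\kappa_{2m}^*\lesssim\sqrt{N/m}$.

## V. Can a change of metric revive the RIP?

Optimising over the metric removes the lack of invariance noted in [1], but it does not make the RIP a characterisation of robust recovery. In the range of Theorem 1, as $M\to\infty$, the ℓ²/ℓ¹ null space property keeps $\delta_{2m}^*$ away from 1 precisely when $N/m$ stays bounded. Case (A) of Theorem 2 shows that lowering the order of the RIC still leaves an unbounded gap when $M/m\to\infty$.

Some cases remain open. We do not know whether the factor $m^{-\eta}$ can be removed for $q<1$. For $q<2$ we have treated the lower bound only at order $2m$. For $r>2$ we do not claim that the exponent in Theorem 3 is best possible.
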